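\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calD}{\mathcal D}
\newcommand{\calK}{\mathcal K}
\newcommand{\calX}{\mathcal X}
\newcommand{\KO}{\calK_{\mathrm O}}
\newcommand{\KA}{\calK_{\mathrm A}}
\newcommand{\gin}{\gamma_{\mathrm{in}}}
\newcommand{\gout}{\gamma_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximation of port-Hamiltonian systems by Oseen flows}
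\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Oseen flows are port-Hamiltonian. We prove an approximate converse on bounded
Lipschitz domains in $\R^d$, $d\ge2$, with a no-slip wall. At fixed viscosity,
the weak limits of the solution operators of stationary Oseen problems, with
convection fields of unrestricted size, are exactly the operators allowed by the
energy inequality. Every lossless one, however nonlocal, is a strong limit. If
the viscosity may tend to zero, then every contraction semigroup on the state
space and, up to the added mass, every positive real impedance matrix is a limit
as well. For the full linearization of the Navier-Stokes equations around forced
steady states, the solution operators are norm dense in the compact operators.
\end{abstract}
\maketitle

\section{Introduction}
This work determines which linear systems can be approximated by Oseen flows.
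Reis and Schaller \cite{RS} have formulated boundary controlled Oseen equations
within the theory of port-Hamiltonian system nodes \cite{PRS}. Their energy
balance holds for all admissible convection fields and does not contain this
field. One may ask whether Oseen flows obey further laws of this kind, such as
some remnant of locality. We show that no further law survives the passage to
limits. On a bounded Lipschitz domain in $\R^d$, $d\ge2$, with a nonempty no-slip
wall, and with smooth, stationary, compactly supported convection fields, we
prove the following.
\begin{enumerate}[(i)]
\item At fixed viscosity, the solution operators of the stationary Oseen problems
are weakly dense among all passive ones, and strongly dense among the lossless
ones (Theorem~\ref{thm:main}). In particular, convection approximates every Dirac
structure on the space of velocities.
\item The system in which convection is replaced by any bounded accretive form is
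a limit of Oseen systems, in the sense of trajectories and outputs. If the
viscosity may vary, then all contraction semigroups on the state space are
limits, and the limits of the impedances are exactly the sums of the added mass
term and a positive real function (Section~\ref{sec:ports}). Here the inflow
profiles range over an arbitrary finite-dimensional space.
\item For the full linearization of the Navier-Stokes equations around steady
states maintained by a body force, every compact operator on the state space is a
norm limit of solution operators (Theorem~\ref{thm:NS}). Hence the eigenvalues in
a bounded set and their eigenmodes can be prescribed up to any error.
\end{enumerate}
The approximating sequences of convection fields are in general unbounded, and we
obtain no rates.

The homogenization of Stokes equations with an oscillating drift goes back to
Tartar, who obtained a Brinkman term; see Briane and G\'erard \cite{BG}. For
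unbounded drifts, Briane \cite{Br} proves compactness results in two dimensions
and exhibits a particular nonlocal limit in three. Closest to our results are the
closure theorems of Camar-Eddine and Seppecher for diffusion in dimension
$d\ge3$ \cite{CS1} and for three-dimensional elasticity \cite{CS2}. These concern
symmetric forms whose leading coefficient varies, whereas in (i) only a
skew-symmetric term of first order is at our disposal. We owe to these works the
strategy of building mechanisms by iterated limits. Related ideas are
pantographic trusses \cite{ASD} and the synthesis of response matrices by
networks \cite{MS}. In (iii) we use the anisotropic kinetic alpha effect of
Frisch, She and Sulem \cite{FSS}. For Dirac structures on Hilbert spaces we refer
to \cite{FR}, and for mixing in the inviscid Oseen model to \cite{KW}. We are not
aware of an earlier description of all limits of Oseen or linearized
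Navier-Stokes operators.

After fixing the notation and the model, we explain the basic mechanism in
Section~\ref{sec:formal}. Section~\ref{sec:abstract} provides the
operator-theoretic background. Statements (i) and (ii) are proven in
Section~\ref{sec:oseen}, and (iii) in Section~\ref{sec:NS}.

The spatial variable is $\xi\in\Omega\subset\R^d$. We write
$a\otimes c=ac^\top$, $A:B=\operatorname{tr}(A^\top B)$,
$\partial_\tau v=(\nabla v)\tau$ and $Dv=\frac12(\nabla v+\nabla v^\top)$. The
divergence of a matrix field is taken row-wise, so $\div\Psi$ is divergence-free
if $\Psi$ is skew-symmetric. The symmetric trace-free matrices form the space
$\mathbb S$, and $\calD$ consists of the divergence-free fields in
$C_c^\infty(\Omega;\R^d)$. A \emph{rigid motion} is a field $c+A\xi$ with
$A^\top=-A$.

With density $\rho>0$, viscosity $\mu>0$ and convection field $b\in\calD$,
Oseen's equations read
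\begin{equation}\label{eq:oseen}
\rho\dot v=\div\sigma-\rho(b\cdot\nabla)v,\qquad \div v=0,\qquad
\sigma=\mu(\nabla v+\kappa\nabla v^\top)-PI .
\end{equation}
Both values $\kappa\in\{0,1\}$ are allowed. The velocity vanishes on the wall
$\Gamma_{\mathrm w}$. The inputs are the velocity $u_v$ on $\Gamma_{\mathrm{in}}$
and the normal stress $u_\sigma$ on $\Gamma_{\mathrm{out}}$. The outputs are the
normal stress $y_\sigma$ on $\Gamma_{\mathrm{in}}$ and the velocity $y_v$ on
$\Gamma_{\mathrm{out}}$. The Hamiltonian is the kinetic energy
$\frac\rho2\|v\|_{L^2}^2$. The full linearization of the Navier-Stokes equations
has the additional term $-\rho(v\cdot\nabla)b$ on the right-hand side.

\section{Formal derivation of the mechanism: A ladder in the flow}
\label{sec:formal}
Strong, rapidly alternating jets in a direction $\tau$ cause a large additional
viscosity, as in Taylor dispersion. In the limit, the fluid cannot be stretched
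along $\tau$. If this is done for all directions in some region, the region moves
rigidly, and we call it a \emph{bead}. If only the directions orthogonal to a
vector $\zeta$ are used, we obtain a \emph{bar}. Two beads joined by a bar can
move relative to each other only along $\zeta$.

Consider a ladder whose two rails are chains of beads with velocities
$c_0,\dots,c_q$ and $c_0',\dots,c_q'$. Let the bars in the rails and rungs impose
\begin{equation}\label{eq:ladder}
c_i-c_{i-1}=t_i\zeta_i,\quad c_i'-c_{i-1}'=t_i'(\zeta_i+\eta\alpha_ie),\quad
c_i'-c_i=m_ie,\quad m_0=m_q=0 .
\end{equation}
Here $t_i,t_i',m_i\in\R$ are free, whereas $\alpha_i\in\R$, $\eta>0$ and the unit
vectors $\zeta_i\ne\pm e$ are given. Subtracting the first equation from the
second gives $(m_i-m_{i-1})e=(t_i'-t_i)\zeta_i+\eta\alpha_it_i'e$. Hence
\begin{equation}\label{eq:sum}
t_i'=t_i,\qquad m_i=\eta\sum_{j\le i}\alpha_jt_j,\qquad
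\sum_{i=1}^q\alpha_it_i=0 .
\end{equation}
The rungs thus accumulate a prescribed linear functional of the motion, and the
ladder forces this functional to vanish. If the ladder is thin and $\eta$ is
small, it hardly disturbs the flow otherwise. In this way the velocity can be
confined to any subspace. On a generic subspace of finite dimension, a further
convection field then produces any skew-symmetric matrix.

\section{Passive resolvents and their limits}\label{sec:abstract}
Let $V$ be a separable real Hilbert space of infinite dimension. We write
$R_n\wto R$ for convergence in the weak operator topology of $L(V)$, $\Pi_N$ for
the orthogonal projector onto a closed subspace $N$, and
$g\otimes g=\ip{\cdot}{g}g$. An operator $K\in L(V)$ is \emph{accretive} if
$\ip{Kv}{v}\ge0$ for all $v$. We set $R_K=(I+K)^{-1}$ whenever this inverse
exists.

\begin{defn}[Passive and lossless operators]
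We call $R\in L(V)$ \emph{passive} if $\|Rf\|^2\le\ip{Rf}{f}$ for all $f\in V$,
and \emph{lossless} if equality holds for all $f\in V$.
\end{defn}
These properties mean that $2R-I$ is a contraction or an isometry, respectively.
So the passive operators form a convex set, which is compact and metrizable in
the weak operator topology. They are the resolvents of the maximal accretive
linear relations $\{(Rf,f-Rf)\mid f\in V\}$. Such a relation is a Dirac structure
exactly if $2R-I$ is orthogonal.

\begin{defn}[Realizable operators]
Let $\calK$ be a linear space of compact operators on $V$. The
\emph{$\calK$-realizable} operators form the smallest subset of $L(V)$ which
contains all $R_K$ with $K\in\calK$, and which contains the limit of each of its
weakly convergent sequences.
\end{defn}
For compact $K$ we set $R\oplus K=(I+RK)^{-1}R$ if the inverse exists. Thus
$v=(R\oplus K)f$ solves $v=R(f-Kv)$. We have $R_L\oplus K=R_{L+K}$ and
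$(R\oplus K)\oplus K'=R\oplus(K+K')$. Moreover, $\Pi_N\oplus K$ is the solution
operator of the Galerkin problem for $I+K$ on $N$.

\begin{lem}\label{lem:add}
Let $K$ be compact, and let $R\oplus K$ be defined.
\begin{enumerate}[(a)]
\item If $R_n\wto R$, then $R_n\oplus K$ is defined for large $n$, and
$R_n\oplus K\wto R\oplus K$.
\item Let $R$ be $\calK$-realizable. If $K\in\calK$, or if $R_K$ is
$\calK$-realizable, then $R\oplus K$ is $\calK$-realizable.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The sequence $(R_n)$ is bounded. Suppose that, along a subsequence,
$\|v_n\|=1$, $v_n+R_nKv_n\to0$ and $v_n\wto v$. Then $Kv_n\to Kv$ and $v+RKv=0$.
Hence $v=0$ and $v_n\to0$, a contradiction. By the Fredholm alternative,
$(I+R_nK)^{-1}$ exists for large $n$ and is uniformly bounded. Every weak limit
point of the solutions of $v_n=R_n(f-Kv_n)$ solves $v=R(f-Kv)$.

(b) Consider the set of all $R$ for which $R\oplus K$ is undefined or realizable.
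By (a), it is closed under weak limits of sequences. If $K\in\calK$, it contains
all $R_L$ with $L\in\calK$, which proves the first case. In the second case it
contains these operators because $R_L\oplus K=R_K\oplus L$, to which the first
case applies.
\end{proof}

We call a subspace $E\subset V$, not necessarily closed, \emph{admissible} for
$\calK$ if $\dim E=\infty$ and $\Pi_{g^\perp}$ is $\calK$-realizable for all
$g\in E$.

\begin{lem}\label{lem:glue}
If each of $g_1,\dots,g_m$ lies in some admissible subspace, then
$R_{g_i\otimes g_i}$ and $\Pi_{\{g_1,\dots,g_m\}^\perp}$ are realizable. If $E$
and $E'$ are admissible and $\dim(E\cap E')=\infty$, then $E+E'$ is admissible.
\end{lem}
\begin{proof}
Let $g\in E$, and let $(\phi_n)$ be orthonormal in $E\cap g^\perp$. Then
\[
\Pi_{(g+\phi_n)^\perp}\wto I-\frac{g\otimes g}{1+\|g\|^2}=R_{g\otimes g}.
\]
By Lemma~\ref{lem:add}(b), $(I+n\sum_ig_i\otimes g_i)^{-1}$ is realizable. It
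tends to the asserted projector. For $g\in E$ and $g'\in E'$, choose $(\phi_n)$
orthonormal in $E\cap E'\cap\{g,g'\}^\perp$. The projectors onto
$\{g+n\phi_n,g'-n\phi_n\}^\perp=\{g+g',\phi_n+g/n\}^\perp$ are realizable and
tend weakly to $\Pi_{(g+g')^\perp}$.
\end{proof}

\section{Port-Hamiltonian systems as limits of Oseen equations}\label{sec:oseen}
\subsection{Assumptions on the domain and the spaces}\label{sec:ass}
From now on we assume the following.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain.
\item $V$ is a closed subspace of $H^1(\Omega;\R^d)$ which consists of
divergence-free fields, contains $\calD$, and contains no nonzero rigid motion.
\end{itemize}
An example is the space $H^1_{\sigma,\mathrm w}$ of divergence-free fields that
vanish on a nonempty relatively open set
$\Gamma_{\mathrm w}\subset\partial\Omega$, which may be the whole boundary. By
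Korn's inequality,
\[
\ip vw_V=\mu\int_\Omega(\nabla v+\kappa\nabla v^\top):\nabla w
\]
is an equivalent inner product on $V$, and we use it throughout. For $b\in\calD$
and $G\in C_c^\infty(\Omega;L(\mathbb S,\R^d))$ we define
\[
\ip{J_bv}{w}_V=\rho\int_\Omega(b\cdot\nabla)v\cdot w,\qquad
\ip{K_Gv}{w}_V=\int_\Omega v\cdot G[Dw].
\]
These operators are compact by Rellich's theorem. They form linear spaces
$\KO=\{J_b\}$ and $\KA=\{K_G\}$. Since $J_b$ is skew-adjoint, the solution
operator $R_{J_b}$ of the stationary Oseen problem is lossless. The space $\KA$
is needed only in Section~\ref{sec:NS}, but is best treated in parallel.

We use two standard facts. On a cube, every divergence-free $H^1$ field equals
$\div\Psi$ for a skew-symmetric $\Psi\in H^2$ \cite{CM}. On a bounded connected
Lipschitz domain, $\div$ has a bounded right inverse from the $L^2$ functions of
mean zero to $H^1_0$, the Bogovskii operator \cite[Sec.~III.3]{Ga}. Further, for
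orthonormal $\tau,\zeta$ we write
$\nabla^\perp=\tau\partial_\zeta-\zeta\partial_\tau$. For scalar
$h\in C_c^\infty(\Omega)$ and $f,g\in H^1(\Omega)$, we have
$\nabla^\perp h\in\calD$ and
\begin{equation}\label{eq:jac}
\int_\Omega(\nabla^\perp h\cdot\nabla f)\,g
=\int_\Omega h\,(\partial_\zeta f\,\partial_\tau g
-\partial_\tau f\,\partial_\zeta g).
\end{equation}

\subsection{Constraints generated by convection}
An \emph{element} is a triple $(U,\tau,\zeta)$ of an open set $U\Subset\Omega$
and orthonormal vectors $\tau,\zeta$. A finite family of elements defines closed
subspaces $N^-\subset N^+$ of $V$ by
\begin{align*}
N^-&=\{v\mid \partial_{\tau_j}v\in\R\zeta_j\text{ on }U_j\text{ for all }j\},\\
N^+&=\{v\mid \tau_j\cdot\partial_{\tau_j}v=0\text{ on }U_j\text{ for all }j\}.
\end{align*}
The next lemma is proven by Tartar's method of oscillating test functions.

\begin{lem}\label{lem:lam}
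The projector $\Pi_{N^-}$ is $\KO$-realizable, and $\Pi_{N^+}$ is
$\KA$-realizable.
\end{lem}
\begin{proof}
\emph{Step 1: Oscillating coefficients.} Fix orthonormal $\tau,\zeta$ and
$\chi\in C_c^\infty(\Omega)$, and set $s_n=\sqrt2\cos(n\zeta\cdot\xi)$. Let
$\Theta=I$ in the case of $\KO$, and $\Theta=\tau\otimes\tau$ in the case of
$\KA$. The respective space contains operators $K_n$ with
\begin{equation}\label{eq:Kn}
\ip{K_nv}{w}_V=\int_\Omega\chi s_n\big(\Theta\partial_\zeta v\cdot\partial_\tau w
-\Theta\partial_\tau v\cdot\partial_\zeta w\big)+O(n^{-1})\|v\|_V\|w\|_V .
\end{equation}
For $\KO$, take $\rho b=\nabla^\perp(\chi s_n)$ and use \eqref{eq:jac}. For
$\KA$, let $\Phi=\sqrt2\,n^{-1}\chi\sin(n\zeta\cdot\xi)$. The matrix field
$A=\tau\otimes\nabla^\perp\partial_\zeta\Phi
-\zeta\otimes\nabla^\perp\partial_\tau\Phi$
is symmetric and divergence-free. So the form
$-\int(\tau\cdot v)A:Dw=\int w\cdot A\nabla(\tau\cdot v)$ defines an operator in
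$\KA$. It satisfies \eqref{eq:Kn} by \eqref{eq:jac}, because
$\partial_\zeta\Phi=\chi s_n+O(n^{-1})$ and $\partial_\tau\Phi=O(n^{-1})$.

\emph{Step 2: Homogenization.} Suppose that $R_H$ is realizable, where
$\ip{Hv}{w}_V=\int B\nabla v:\nabla w$ and
$B\in C_c^\infty(\Omega;L(\R^{d\times d}))$ is pointwise symmetric and positive
semi-definite. Let $\pi$ be the orthogonal projector onto $\zeta^\perp$, and
define the positive definite operator $Z(\xi)$ on $\zeta^\perp$ by
$Zz\cdot c=\mu z\cdot c+B(z\otimes\zeta):(c\otimes\zeta)$. We claim that $R_{H'}$
is realizable, where
\begin{equation}\label{eq:Hprime}
\ip{H'v}{w}_V=\ip{Hv}{w}_V
+\int_\Omega\chi^2Z^{-1}\pi\Theta\partial_\tau v\cdot\pi\Theta\partial_\tau w .
\end{equation}
The integral in \eqref{eq:Kn} is skew-symmetric. Hence, for large $n$, the
operators $R_{H+K_n}$ exist and are uniformly bounded. They are realizable by
Lemma~\ref{lem:add}(b). Let $v_n=R_{H+K_n}f$. Along a subsequence, $v_n\to v$
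weakly in $V$ and strongly in $L^2$, and $s_n\nabla v_n$ converges weakly in
$L^2$. For $\tau'\perp\zeta$ we have
\[
s_n\partial_{\tau'}v_n=\partial_{\tau'}(s_nv_n)\wto0,\qquad
s_n^2\partial_\tau v_n=\partial_\tau(s_n^2v_n)\wto\partial_\tau v .
\]
Thus $s_n\nabla v_n\wto z\otimes\zeta$ for some $z$, and $z\cdot\zeta=0$ since
$\div v_n=0$. For $c\in C_c^\infty(\Omega;\zeta^\perp)$, the fields
$w_n=-n^{-2}\div(s_n(c\otimes\zeta-\zeta\otimes c))\in\calD$ satisfy
$\nabla w_n=s_nc\otimes\zeta+O(n^{-1})$ and $w_n\wto0$. Testing the equation for
$v_n$ with $w_n$ gives $Zz=\chi\pi\Theta\partial_\tau v$ in the limit. Testing
with a fixed $w\in V$ gives
$\ip{v+Hv}{w}_V+\int\chi\Theta z\cdot\partial_\tau w=\ip fw_V$. So $v=R_{H'}f$,
and $R_{H+K_n}\wto R_{H'}$.

\emph{Step 3: Penalization.} Choose $\chi_j\in C_c^\infty(\Omega)$ with
$\{\chi_j\ne0\}=U_j$. Starting from $H=0$, we apply Step~2 once for each element,
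with a sufficiently large multiple of $\chi_j$. This yields self-adjoint $H_n$
with realizable $R_{H_n}$, such that
\[
\ip{H_nv}{v}_V\ge n\sum_j\int_\Omega\chi_j^2|\pi_j\Theta_j\partial_{\tau_j}v|^2,
\]
and $H_n$ vanishes on the null space $N$ of the right-hand side. Every weak limit
point $v$ of the bounded sequence $(R_{H_n}f)$ satisfies $v\in N$ and
$f-v\perp N$. Hence $R_{H_n}\wto\Pi_N$. Finally, $N=N^-$ for $\KO$ and $N=N^+$
for $\KA$.
\end{proof}

The spaces $N^\pm$ are defined by local conditions. The following lemma, which is
the core of the article, produces a single nonlocal condition from them. For an
open axis-parallel cube $Q\Subset\Omega$, let $E_Q\subset V$ consist of the Riesz
representatives of the functionals
\[
\ell(v)=\int_\Omega F:\nabla v,\qquad F=F^\top\in C_c^\infty(Q;\R^{d\times d}).
\]
Taking $F=2\mu D\phi$ shows that $E_Q$ contains every $\phi\in\calD$ supported in
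$Q$. In particular, $\dim E_Q=\infty$.

\begin{lem}\label{lem:ladder}
The space $E_Q$ is admissible for $\KO$ and for $\KA$.
\end{lem}
\begin{proof}
We may assume $Q=(0,L)^d$ and $\ell\ne0$. Given $v^1,\dots,v^m\in\ker\ell$ and
$\eps>0$, we construct a family of elements and a functional $\ell_h$ with
\begin{equation}\label{eq:goal}
\|\ell_h-\ell\|_{V^*}<\eps,\qquad N^+\subset\ker\ell_h,\qquad
\dist(v^l,N^-)<\eps\quad(1\le l\le m).
\end{equation}
This suffices. Indeed, let $\eps\to0$, and let the $v^l$ exhaust a dense sequence
in $\ker\ell$. Then $\Pi_{N^\pm}$ tends strongly to the identity on $\ker\ell$,
and to zero on its orthogonal complement. So Lemma~\ref{lem:lam} gives the claim.
We also fix $v^0$ with $\ell(v^0)=1$.

\emph{Step 1: Reduction to shear flows.} On a slightly larger cube, write
$v\in V$ as $\div\Psi$, and approximate $\Psi$ in $H^2$ by skew-symmetric
polynomials $\Psi_n$. With a cut-off function $\chi$ that equals one near
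$\overline Q$, we have $v+\div(\chi(\Psi_n-\Psi))\to v$ in $V$. Every polynomial
is a linear combination of powers of $k\cdot\xi$ with $k\in\Z^d$. For constant
skew-symmetric $A$, we have $\div(f(k\cdot\xi)A)=f'(k\cdot\xi)Ak$ and
$Ak\perp k$. A dense subspace of $V$ intersects $\ker\ell$ densely. We may
therefore assume that, near $\overline Q$,
\[
v^l=\sum_{j=1}^Jf_j^l(k_j\cdot\xi)\,z_j\qquad(0\le l\le m),
\]
with polynomials $f^l_j$, $k_j\in\Z^d\setminus\{0\}$ and unit vectors
$z_j\perp k_j$.

\emph{Step 2: The first rail.} Let $1,\vartheta_1,\dots,\vartheta_J$ be
rationally independent. Then the hyperplanes $k_j\cdot y\in\vartheta_j+\Z$ miss
$\Z^d$, and no point on an edge of this lattice lies on two of them. In small
disjoint balls around the crossing points, we bend the edges periodically into
polygonal arcs that cross the hyperplanes orthogonally. Fix $\beta>0$ so small
that the \emph{slabs} $\dist(k_j\cdot y,\vartheta_j+\Z)\le\beta$ meet these arcs
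only in pairwise disjoint segments, each of which traverses a slab orthogonally.
Fix $r\in(0,\frac18)$ such that the balls of radius $2r$ around the lattice
points meet neither slabs nor bends.

Let $h=L/n$ and $\delta=h/\nu$ with $n,\nu\in\mathbb N$, and scale the arcs and
slabs by $\delta$. Choose a path along the edges of $h\Z^d$ that visits, row by
row, each point of $\mathcal G=h\Z^d\cap\overline Q$ once. Let $\Lambda$ be the
simple arc obtained by bending its edges of length $\delta$. For
$x\in\mathcal G$, let $B_x$ be the closed ball of radius $r\delta$ around $x$.

\emph{Step 3: Concentration of the shear in the slabs.} Choose smooth functions
$\varsigma_j$ such that $\varsigma_j(t)-t$ is $1$-periodic with mean zero, and
$\varsigma_j'(t)=0$ for $\dist(t,\vartheta_j+\Z)\ge\beta/2$. Set
\begin{align*}
p_j^l(t)&=\int_0^t\big(f_j^l(\delta\varsigma_j(t'/\delta))-f_j^l(t')\big)\,dt',\\
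\Psi^l&=\sum_j|k_j|^{-2}p^l_j(k_j\cdot\xi)(z_j\otimes k_j-k_j\otimes z_j).
\end{align*}
The integrand equals
$\delta(f^l_j)'(t')(\varsigma_j(t'/\delta)-t'/\delta)+O(\delta^2)$. Integration by
parts gives $p^l_j=O(\delta^2)$ on bounded intervals. Hence
$|\nabla^i\Psi^l|\le C\delta^{2-i}$ on $\Omega$ for $i=0,1,2$.

Let $\chi$ equal one within distance $\delta$ of $\Lambda$ and zero beyond
distance $2\delta$, with $|\nabla^i\chi|\le C\delta^{-i}$. The arc $\Lambda$ has
$O(\nu h^{-d})$ bent edges, so $|\supp\chi|\le C\nu^{1-d}$. For small $h$, the
fields $u^l=v^l+\div(\chi\Psi^l)\in V$ therefore satisfy
\begin{equation}\label{eq:close}
\|u^l-v^l\|_V^2\le C\nu^{1-d},
\end{equation}
with $C$ independent of $h$ and $\nu$. Within distance $\delta$ of $\Lambda$ we
have $u^l=\sum_jf^l_j(\delta\varsigma_j(k_j\cdot\xi/\delta))z_j$. This field is
locally constant outside the middle halves of the slabs.

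\emph{Step 4: The functional.} Let $\bar v(x)$ be the mean of $v$ over $B_x$, and
set
\[
\ell_h(v)=h^{d-1}\sum_{x\in\mathcal G\cap Q}\sum_{i=1}^d
F(x)e_i\cdot\big(\bar v(x+he_i)-\bar v(x)\big)
=\sum_{x\in\mathcal G}g_x\cdot\bar v(x).
\]
Here $g_x=-h^d\div F(x)+O(h^{d+1})$. Since $F$ is symmetric, $\ell_h$ vanishes on
rigid motions. On the cube of side $h$ centered at $x$, Poincar\'e's inequality
gives $\|v-\bar v(x)\|_{L^2}\le C_\nu h\|\nabla v\|_{L^2}$. As
$\ell(v)=-\int\div F\cdot v$, summation yields
$\|\ell_h-\ell\|_{V^*}\le C_\nu h$.

For $l\ge1$ we replace $u^l$ by $u^l-\ell_h(u^l)u^0/\ell_h(u^0)$. By
\eqref{eq:close}, we can fix first $\nu$ and then $h$ such that
\[
\|\ell_h-\ell\|_{V^*}<\eps,\qquad\|u^l-v^l\|_V<\eps/2,\qquad\ell_h(u^l)=0
\quad(1\le l\le m).
\]
All further constants may depend on $\nu$ and $h$.

\emph{Step 5: The ladder.} The arc $\Lambda$ crosses the slabs in consecutive
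segments $Y_1,\dots,Y_q$, which separate subarcs $\Lambda_0,\dots,\Lambda_q$. Let
$\tau_i$ be the unit tangent of $Y_i$, and let $\zeta_i\perp\tau_i$ be the vector
$z_j$ belonging to its slab. Let $\alpha_i=\zeta_i\cdot\sum g_x$, where the sum is
over the $x\in\mathcal G$ lying on $\Lambda_i,\dots,\Lambda_q$. Suppose that a
field $v$ equals a constant $c_i$ on the balls $B_x$ with $x\in\Lambda_i$, and
that $c_i-c_{i-1}=t_i\zeta_i$. Since $\sum_{x\in\mathcal G}g_x=0$, we then have
\begin{equation}\label{eq:lh}
\ell_h(v)=\sum_{i=1}^q\alpha_it_i .
\end{equation}

Fix a unit vector $e$ that is parallel to no $\zeta_i$. We run a second simple
polygonal arc closely alongside $\Lambda$, for $d=2$ always on the same side. It
avoids $\Lambda$, passes around the balls $B_x$, and meets the slabs exactly in
small parallel translates $Y_i'$ of the $Y_i$. Its remaining subarcs are
$\Lambda_0',\dots,\Lambda_q'$. We join $\Lambda_i$ to $\Lambda_i'$ by a short
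polygonal rung, which meets neither the slabs nor any other part of the
construction. For $0<i<q$, we let the interior of the rung contain a segment
$Y_i''$ orthogonal to $e$.

Let $\Sigma$ be the union of the two arcs, the rungs and the balls. It lies
within distance $\delta/2$ of $\Lambda$. For $d\ge3$, the set
$\Omega\setminus\Sigma$ is connected. For $d=2$, it consists of an outer component
and $q$ meshes, and $Y_i$ separates the $i$th mesh from the outer component.

\emph{Step 6: Motions of the ladder.} Let $u$ be one of $u^1,\dots,u^m$. It equals
a constant $c_i$ near $\Lambda_i$, its balls, $\Lambda_i'$ and the $i$th rung.
Near $Y_i$ and $Y_i'$ we have
$u=c_{i-1}+\phi_i(\tau_i\cdot(\xi-\xi_i))\zeta_i$, where $\xi_i$ is the midpoint
of $Y_i'$, and $\phi_i$ passes from $0$ to some $t_i$ within the middle half of
the segment. For $\eta>0$, define $m_i$ as in \eqref{eq:sum}. Then $m_0=m_q=0$ by
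\eqref{eq:lh}. Let $\zeta_i^\eta=\zeta_i+\eta\alpha_ie$, and let $\tau_i^\eta$ be
the normalized projection of $\tau_i$ onto $(\zeta_i^\eta)^\perp$. Near $\Sigma$
we define
\[
u_\eta=\begin{cases}
u&\text{near $\Lambda$ and the balls},\\
c_i+m_ie&\text{near }\Lambda_i',\\
c_{i-1}+m_{i-1}e+\phi_i(\tau_i^\eta\cdot(\xi-\xi_i))\zeta_i^\eta
&\text{near }Y_i',\\
c_i+m_i\theta_i e&\text{near the $i$th rung}.
\end{cases}
\]
For $0<i<q$, the fixed smooth function $\theta_i$ passes from $0$ to $1$ in the
interior of $Y_i''$. It depends there only on the coordinate along $Y_i''$, and it
is locally constant near the rest of the rung. We put $\theta_0=\theta_q=0$. For
small $\eta$, these formulas match on a neighborhood $W\Subset\Omega$ of $\Sigma$
that does not depend on $\eta$. There, $\div u_\eta=0$ and $u_\eta-u=O(\eta)$ in
$C^1$.

For $d=2$, we add to $u_\eta$ near $Y_i$ a multiple of
$\psi_i(\tau_i\cdot\xi)\zeta_i$, where $\psi_i$ is a bump function located in the
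interior of $Y_i$. This changes only the flux through the boundary of the $i$th
mesh. So multiples of size $O(\eta)$ make the flux of $u_\eta-u$ out of every mesh
vanish.

Let $\varphi\in C_c^\infty(W)$ equal one near $\Sigma$. Then
$\div(\varphi(u_\eta-u))$ is supported in a fixed compact subset of
$\Omega\setminus\Sigma$. Its integral over $\Omega$ vanishes, and hence so does its
integral over each component of $\Omega\setminus\Sigma$. We remove it by the
Bogovskii operators of fixed smooth domains compactly contained in these
components. This gives $\tilde u_\eta\in V$ with $\|\tilde u_\eta-u\|_V=O(\eta)$,
which equals $u_\eta$ on a neighborhood $W'$ of $\Sigma$ independent of $\eta$.

\emph{Step 7: The elements.} The \emph{bars} are thin convex open neighborhoods of
the segments $Y_i$, $Y_i'$, $Y_i''$. We assign to them the directions $\zeta_i$,
$\zeta_i^\eta/|\zeta_i^\eta|$ and $e$, respectively. The \emph{beads} are thin
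connected open neighborhoods of the components that remain of $\Sigma$ when the
open segments are removed. We choose all these sets inside $W'$, independently of
small $\eta$, and so thin that $u_\eta$ is constant on each bead.

For a bar $U$ with direction $\zeta$, we take finitely many elements
$(U,\tau,\zeta)$ such that the matrices $\tau\otimes\tau$ span the symmetric
operators on $\zeta^\perp$. For a bead, we take finitely many elements such that
the $\tau\otimes\tau$ span all symmetric matrices. On a bar, $u_\eta$ varies only
in the direction of that bar. Hence $\tilde u_\eta\in N^-$, which gives the last
property in \eqref{eq:goal} for small $\eta>0$.

Now let $v\in N^+$. On each bead we have $Dv=0$, so $v$ is a rigid motion there.
Let $w$ be the difference of the rigid motions at the two ends of a bar with
direction $\zeta$. For every $\tau\perp\zeta$, the function $\tau\cdot v$ is
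constant in the bar along almost every line of direction $\tau$. The same holds
for rigid motions. If $\tau$ is close to the axis of the bar, an open set of these
lines meets both beads within the bar. So the affine function $\tau\cdot w$
vanishes identically. For small $\eta$, such $\tau$ span $\zeta^\perp$. Thus $w$
has values in $\R\zeta$. Its gradient is skew-symmetric and has rank at most one,
so it is zero.

After subtracting one rigid motion, which does not change $\ell_h(v)$, the field
$v$ is therefore constant on each bead, and these constants satisfy
\eqref{eq:ladder}. Here $m_0=m_q=0$ holds because the two end rungs lie within
single beads. Now \eqref{eq:sum} and \eqref{eq:lh} give $\ell_h(v)=0$. This
completes \eqref{eq:goal}.
\end{proof}

\subsection{The closure of the set of Oseen resolvents}
We call $(v_1,\dots,v_m)\in V^m$ \emph{generic} if the matrices
$(\ip{Kv_i}{v_j}_V)_{i,j}$ exhaust all skew-symmetric matrices for $K\in\KO$, and
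all matrices for $K\in\KA$. The span of a generic tuple is called generic as well.

\begin{lem}\label{lem:generic}
The generic tuples are dense in $V^m$.
\end{lem}
\begin{proof}
By Step~1 of the previous proof, we may assume that $v_i=\div\Psi_i$ with smooth
$\Psi_i$ near some point. Using a cut-off function at scale $r$, we replace
$\Psi_i$ near this point by its first Taylor polynomial. This changes $v_i$ by
$O(r^{d/2})$ in $V$. So we may assume that each $v_i$ equals a constant $c_i$ on a
ball $B$. The values and trace-free gradients of fields $\phi_i\in\calD$ can be
prescribed at finitely many points of $B$. We do this in such a way that
$(v_i+\eps\phi_i)_i$ is generic for all $\eps\ne0$.

Let a skew-symmetric matrix $(a_{ij})$ be orthogonal to all matrices coming from
$\KO$. Then \eqref{eq:jac} gives
$\sum_{i,j}a_{ij}\partial_1\phi_i\cdot\partial_2\phi_j=0$ on $B$. For $k\ne l$, we
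provide a point at which $\nabla\phi_k=e_1\otimes e_1-e_2\otimes e_2$,
$\nabla\phi_l=e_1\otimes e_2$, and all other gradients vanish. This forces
$a_{kl}=0$.

Let $(a_{ij})$ be orthogonal to all matrices coming from $\KA$. Then
$\sum_{i,j}a_{ij}(c_i+\eps\phi_i)\otimes D\phi_j=0$ on $B$. For all $k,l$, we
provide two points at which $D\phi_j\ne0$ exactly for $j=l$. At the first, all
$\phi_i$ vanish. At the second, $\phi_i\ne0$ exactly for $i=k$. Comparing the two
points gives $a_{kl}=0$.
\end{proof}

We can now prove the main result.

\begin{thm}[Limits of Oseen operators]\label{thm:main}
Let $\Omega$ and $V$ be as in Section~\ref{sec:ass}, let $\mu,\rho>0$ be fixed,
and let $R\in L(V)$.
\begin{enumerate}[(a)]
\item There exist $b_n\in\calD$ with $R_{J_{b_n}}\wto R$ if, and only if, $R$ is
passive.
\item The convergence in (a) is strong if, and only if, $R$ is lossless.
\item Every $R\in L(V)$ is $\KA$-realizable.
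\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: All projectors are realizable for $\KO$ and $\KA$.} If two cubes
$Q,Q'$ overlap, then $\dim(E_Q\cap E_{Q'})=\infty$. Since $\Omega$ is connected,
any finite set of cubes is part of a finite sequence in which each cube after the
first overlaps an earlier one. By Lemmas~\ref{lem:ladder} and~\ref{lem:glue}, the
sum of all $E_Q$ is admissible. A field orthogonal to this sum satisfies $Dv=0$
and thus vanishes. As $\Pi_{g^\perp}$ depends continuously on $g\ne0$, the whole
space $V$ is admissible. By Lemma~\ref{lem:glue}, all $R_{g\otimes g}$ and all
orthogonal projectors of finite corank are realizable. Every $\Pi_N$ is a strong
limit of the latter.

\emph{Step 2: Proof of (a).} By Lemma~\ref{lem:generic}, there are generic
subspaces $X_n$ with $\Pi_{X_n}\to I$ strongly. Let $K\in L(V)$ be accretive. The
compression of $K$ to $X_n$ equals that of $J_b+\sum_ig_i\otimes g_i$ for some
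$b\in\calD$ and finitely many $g_i\in X_n$. By Step~1 and Lemma~\ref{lem:add}(b),
the Galerkin solution operator for $I+K$ on $X_n$ is $\KO$-realizable. By C\'ea's
lemma, it tends strongly to $R_K$.

If $R$ is passive and $0<\eps<1$, then $(1-\eps)R+\eps I$ is passive and
invertible. So it equals $R_K$ for an accretive $K\in L(V)$. Hence all passive
operators are $\KO$-realizable. They form a compact metrizable set that contains
all $R_{J_b}$. Thus they are exactly the limits of sequences $(R_{J_{b_n}})$.

\emph{Step 3: Proof of (b) and (c).} Statement (b) follows from
$\|R_{J_{b_n}}f\|_V^2=\ip{R_{J_{b_n}}f}{f}_V\to\ip{Rf}{f}_V$. For (c), choose
$\eps_n\to0$ such that $\Pi_{X_n}(R+\eps_nI)\Pi_{X_n}$ is invertible on $X_n$.
Since $X_n$ is generic, this operator equals $\Pi_{X_n}\oplus K$ for some
$K\in\KA$. It is therefore realizable, and it tends strongly to $R$.
\end{proof}

\begin{rem}
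If $(b_n)$ is bounded in $L^\infty$, the limit in (a) is the Oseen resolvent of a
weak$^*$ limit point of $(b_n)$. So large convection fields cannot be avoided.
Scalar advection-diffusion equations are port-Hamiltonian as well \cite{PRS}, but
the analogue of (a) is false for them, since the maximum principle persists in the
limit.
\end{rem}

\subsection{Trajectories and ports}\label{sec:ports}
Let the boundary be split into $\Gamma_{\mathrm{in}}$, $\Gamma_{\mathrm w}$,
$\Gamma_{\mathrm{out}}$ as in \cite[Sec.~4.1]{RS}, with
$\Gamma_{\mathrm w}\ne\emptyset$. We fix an $m$-dimensional space of inflow
profiles, that is, of traces of fields in $H^1_{\sigma,\mathrm w}$ on
$\Gamma_{\mathrm{in}}$, and identify it with $\R^m$. Let $V$ consist of the fields
in $H^1_{\sigma,\mathrm w}$ with such a trace, and let $\gin:V\to\R^m$ and $\gout$
be the trace operators. As in \cite{RS}, $H^{-1/2}(\Gamma_{\mathrm{out}})$ is the
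dual of the space of outflow traces. Let $V_0=\ker\gin$, and let $\calX_0$ be its
closure in $L^2$.

For accretive $K\in L(V)$ we consider the system
\begin{equation}\label{eq:sys}
\begin{gathered}
\rho\tfrac{d}{dt}\ip vw_{L^2}+\ip{v+Kv}{w}_V
=\ip{u_\sigma}{\gout w}+y_\sigma\cdot\gin w\qquad\forall\,w\in V,\\
\gin v=u_v,\qquad y_v=\gout v,\qquad v(0)=v_0 .
\end{gathered}
\end{equation}
Its Hamiltonian is the kinetic energy. The skew-adjoint part of $K$ is an
arbitrary lossless interconnection, and the self-adjoint part is an arbitrary
dissipation added to the viscous one. For $K=J_b$, this is the weak form of
\eqref{eq:oseen}. We admit all data
\[
u_v\in H^1(0,T;\R^m),\quad u_\sigma\in L^2(0,T;H^{-1/2}(\Gamma_{\mathrm{out}})),
\quad v_0\in\calX_0+\gin^{-1}\{u_v(0)\}.
\]
After subtracting a lifting of $u_v$, Lions' theorem for coercive forms gives a
unique solution $v\in C([0,T];L^2)\cap L^2(0,T;V)$, with
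$y_\sigma\in H^{-1}(0,T;\R^m)$.

\begin{thm}[Approximation of trajectories]\label{thm:traj}
For every accretive $K\in L(V)$ there exist $b_n\in\calD$ such that, for all $T>0$
and all admitted data, the solutions of the Oseen systems converge to the solution
of \eqref{eq:sys} in the following sense:
\begin{gather*}
v_n\to v\ \text{ in }C([0,T];L^2),\qquad v_n\wto v\ \text{ in }L^2(0,T;V),\\
y_{v,n}\to y_v\ \text{ in }L^2(0,T;L^2(\Gamma_{\mathrm{out}})),\qquad
y_{\sigma,n}\to y_\sigma\ \text{ in }H^{-1}(0,T;\R^m).
\end{gather*}
If $K$ is skew-adjoint, then $v_n\to v$ strongly in $L^2(0,T;V)$.
\end{thm}
\begin{proof}
Choose $b_n$ with $R_{J_{b_n}}\wto R_K$, and define the compact operator $M$ by
$\ip{Mv}{w}_V=\rho\ip vw_{L^2}$. For $s\ge0$, Lemma~\ref{lem:add}(a) gives
$S_n:=R_{J_{b_n}+sM}\wto R_{K+sM}$. The problem $(I+J_{b_n}+sM)v=f+\gin^*y$,
$\gin v=u$, has the solution
\begin{equation}\label{eq:stat}
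y=(\gin S_n\gin^*)^{-1}(u-\gin S_nf),\qquad v=S_n(f+\gin^*y).
\end{equation}
The limit of the matrices $\gin S_n\gin^*$ is invertible by coercivity. So $y$
converges, and $v$ converges weakly in $V$ and strongly in $L^2$, to the solution
for $K$. For $s=0$ and $f=0$ we write \eqref{eq:stat} as $v=E_nu$, $y=Z_nu$. Let
$E_n'$ be the corresponding lifting for the adjoint problem, which converges in
the same way.

For $u=0$ and $s>0$, we obtain strong convergence of the resolvents of the
generators on $\calX_0$. By the Trotter-Kato theorem \cite[Sec.~III.4]{EN}, the
contraction semigroups converge strongly, uniformly on $[0,T]$. Hence solutions
with values in $V_0$ converge in $C([0,T];L^2)$ for initial values in $\calX_0$ and
right-hand sides in $L^2(0,T;\calX_0)$. The energy estimate is uniform in $n$. By
density, this convergence extends to convergent sequences of data in
$\calX_0\times L^2(0,T;V_0^*)$.

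This applies to $z_n=v_n-E_nu_v$, whose right-hand side is
$\ip{u_\sigma}{\gout\,\cdot\,}-\rho\ip{E_n\dot u_v}{\cdot}_{L^2}$. Together with
the energy estimate, it proves the two assertions on $v_n$. The assertion on $y_v$
follows from $\|\gout w\|_{L^2}^2\le C\|w\|_{L^2}\|w\|_V$. Testing with $E_n'g$,
$g\in\R^m$, gives
\[
y_{\sigma,n}\cdot g=\rho\tfrac d{dt}\ip{v_n}{E_n'g}_{L^2}+Z_nu_v\cdot g
-\ip{u_\sigma}{\gout E_n'g},
\]
and each term converges in $H^{-1}(0,T)$. If $K$ is skew-adjoint, then $E_n$
converges strongly by Theorem~\ref{thm:main}(b). The energy identities for $z_n$
and its limit then contain neither $J_{b_n}$ nor $K$. They show that the norms of
$z_n$ in $L^2(0,T;V)$ converge to the norm of the limit.
\end{proof}

If the viscosity may vary, the lower bound on the dissipation disappears.

\begin{cor}[Contraction semigroups]
Every strongly continuous contraction semigroup on $\calX_0$ is a strong limit,
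locally uniformly in time, of Oseen semigroups with $b_n\in\calD$ and $\mu_n\to0$.
\end{cor}
\begin{proof}
This convergence is metrizable. By Yosida approximation, we may assume that the
generator $A$ is bounded. Apply Theorem~\ref{thm:traj} with $m=0$ and
$\ip{Kv}{w}_V=-\rho\ip{Av}{w}_{L^2}$. As $\mu\to0$, the generators of
\eqref{eq:sys} converge to $A$ on the dense domain of the Stokes operator. So the
Trotter-Kato theorem applies again.
\end{proof}

For $u_\sigma=0$, the transfer function from $u_v$ to $y_\sigma$ is the
\emph{impedance}
\[
Z_{\mu,b}(s)=(\gin R_{J_b+sM}\gin^*)^{-1},\qquad\operatorname{Re}s>0 .
\]
The \emph{added mass} is the symmetric matrix $M_0$ given by
$M_0u\cdot u=\rho\inf\{\|w\|_{L^2}^2\mid w\in V,\ \gin w=u\}$. A holomorphic matrix
function $Z$ on the right half-plane is \emph{positive real} if it is real for real
$s$ and $Z+Z^*\ge0$.

\begin{cor}[Impedances]
Let $\rho>0$ be fixed. The locally uniform limits of the functions $Z_{\mu,b}$ with
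$\mu>0$, $b\in\calD$ are exactly the functions $sM_0+Z(s)$ with positive real $Z$.
\end{cor}
\begin{proof}
Testing the stationary problem with its solution shows that $Z_{\mu,b}(s)-sM_0$ is
positive real. This property persists in the limit.

Conversely, let $Z$ be positive real. Then $(Z-I)(Z+I)^{-1}$ is a contractive
function of $(s-1)/(s+1)$ on the unit disc. We approximate it by its Fej\'er means
times a factor less than one. So we may assume that $Z$ is rational and proper. By
the Kalman-Yakubovich-Popov lemma \cite{Wi}, $Z$ is then the transfer function of a
system $(-\dot x,y)=W(x,u)$ with an accretive matrix $W$ on $\R^r\times\R^m$.

Choose a linear map $\Phi:\R^r\times\R^m\to V$ with
\[
\gin\Phi(x,u)=u,\qquad\rho\|\Phi(x,u)\|_{L^2}^2=|x|^2+M_1u\cdot u,
\]
where $M_1$ is arbitrarily close to $M_0$. To this end, take liftings of the
profiles with small $L^2$ projection onto $\calX_0$, and then $r$ suitably
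normalized fields in $\calD$ which are $L^2$-orthogonal to them and to each other.
Let $N=\operatorname{ran}\Phi$, and define $K=\Pi_NK\Pi_N$ by
$\ip{K\Phi p}{\Phi p'}_V=Wp\cdot p'$. The operator $\Pi_N\oplus K$ is passive. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:add}(a), there are Oseen impedances that
converge, for all $s>0$, to
\[
\big(\gin(\Pi_N\oplus(K+sM))\gin^*\big)^{-1}.
\]
This is the Schur complement of $W+s\operatorname{diag}(I,M_1)+O(\mu)$ with respect
to its first block. It tends to $Z(s)+sM_1$ as $\mu\to0$. So a diagonal sequence
converges to $Z(s)+sM_0$ for all rational $s>0$. Positive real functions that are
bounded at $s=1$ are locally uniformly bounded, and Vitali's theorem completes the
proof.
\end{proof}

\section{The full linearization of the Navier-Stokes equations}\label{sec:NS}
Let $V$ be any space as in Section~\ref{sec:ass}, let $\calX$ be its closure in
$L^2$, and let $\iota:V\to\calX$ be the compact embedding. Every $b\in\calD$ is a
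steady Navier-Stokes flow with the smooth body force
$\rho(b\cdot\nabla)b-\mu\Delta b$. The linearization $L_b$ around it is the
operator in $\calX$ associated with the form
\[
l_b(v,w)=\ip vw_V+\rho\int_\Omega\big((b\cdot\nabla)v+(v\cdot\nabla)b\big)\cdot w
=\ip vw_V-2\rho\int_\Omega v\cdot(Dw)b .
\]
We show that oscillating base flows generate all of $\KA$. After multiplying $b$
and $L_b$ by constants, we may assume $\mu=1$ and $\rho=\frac12$.

A \emph{cell flow} is a real-valued finite sum
$B(\xi,y)=\sum_kB_k(\xi)e^{\mathrm ik\cdot y}$ with $k\in\R^d\setminus\{0\}$,
$B_k\in C_c^\infty(\Omega;\mathbb C^d)$ and $k\cdot B_k=0$. For a finite
trigonometric sum in $y$, we write $\av$ for its constant term. The operator
$\mathbb P$ removes this term and projects the coefficient of
$e^{\mathrm ik\cdot y}$ orthogonally to $k$. For $S\in\mathbb S$ we define, with
$\xi$ as a parameter,
\begin{equation}\label{eq:rec}
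F_1=SB,\qquad W_j=(-\Delta_y)^{-1}\mathbb PF_j,\qquad F_{j+1}=(D_yW_j)B .
\end{equation}

\begin{lem}\label{lem:cell}
For every $G\in C_c^\infty(\Omega;L(\mathbb S,\R^d))$ there is a cell flow such
that $\av F_1=\av F_2=\av F_3=0$ and $\av F_4=-G[S]$ for all $S\in\mathbb S$.
\end{lem}
\begin{proof}
Let $\mathcal Tu=\frac12\Delta_y^{-1}\mathbb P\div_y(B\otimes u+u\otimes B)$.
Integration by parts gives $\av(F_{j+1}\cdot u)=\av(F_j\cdot\mathcal Tu)$. Hence
\begin{equation}\label{eq:dual}
v\cdot\av F_j=\av(SB\cdot\mathcal T^{j-1}v)\qquad(v\in\R^d).
\end{equation}
This is a sum over the ordered $j$-tuples of frequencies of $B$ with sum zero. In
our cell flows, each $B_k$ is a complex amplitude times a real vector. So each term
is $\mathrm i^{j-1}$ times a real number times the product of the amplitudes. If
the frequencies cancel in pairs, the term is purely imaginary and cancels against
its complex conjugate.

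\emph{Step 1: A single cell flow.} Let $e,f$ be orthonormal, and let $k^\perp$
denote the quarter turn in their plane with $e^\perp=f$. Set
$U_k=k^\perp e^{\mathrm ik\cdot y}$, $k_0=e$, $k_\pm=-e\pm f$, and
\[
B=2\operatorname{Re}\,(h_0U_{k_0}+h_+U_{k_+}+h_-U_{k_-}).
\]
All frequencies have $e$-component $\pm1$, so no three of them add up to zero. Four
of them add up to zero only if they cancel in pairs or are, up to order,
$\pm(k_0,k_0,k_+,k_-)$. The part of $\mathcal T$ belonging to the mode $U_k$ of $B$
acts by
\[
v\mapsto-\frac{\mathrm i}2\,\frac{v\cdot k}{|k|^2}\,U_k,\qquad
U_l\mapsto-\frac{\mathrm i}2\,\theta(k,l)\,U_{k+l},\qquad
\theta(k,l)=\frac{(k^\perp\cdot l)(|l|^2-|k|^2)}{|k+l|^4}.
\]
The function $\theta$ is symmetric and vanishes for $|k|=|l|$. So an ordering of
$(k_0,k_0,k_+,k_-)$ contributes only if the first two modes applied are $k_0$ and
$k_\pm$, with sum $\pm f$, and the third is $k_\mp$. We have
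\begin{gather*}
\theta(k_0,k_\pm)=\theta(k_\mp,\pm f)=\pm1,\qquad
\sum_\pm\big(k_0+\tfrac12k_\pm\big)=e,\\
\av(SU_{k_0}\cdot U_{-k_0})=-Sf\cdot f .
\end{gather*}
These orderings thus contribute
$-\frac{\mathrm i}8h_0^2h_+h_-(v\cdot e)(Sf\cdot f)$ to \eqref{eq:dual}. Adding the
complex conjugate gives
\begin{equation}\label{eq:aka}
\av F_4=\tfrac14\operatorname{Im}(h_0^2h_+h_-)\,(Sf\cdot f)\,e .
\end{equation}
The factor $\operatorname{Im}(h_0^2h_+h_-)$ can be any $t\in C_c^\infty(\Omega)$:
take $h_-=\mathrm it$, and let $h_0=h_+$ be real and equal to one on $\supp t$.

\emph{Step 2: Superposition.} The maps $S\mapsto(Sf\cdot f)e$ span
$L(\mathbb S,\R^d)$. Indeed, a functional annihilating them is given by a linear
map $e\mapsto S(e)\in\mathbb S$ with $S(e)f\cdot f=0$ for $f\perp e$. Taking the
trace gives $S(e)e\cdot e=0$. By linearity in $e$, we get $S(e)f\cdot f=0$ for all
$e,f$, so the functional is zero.

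We now add finitely many flows $B^{(r)}(\xi,\lambda_ry)$ from Step~1. The dilation
multiplies \eqref{eq:aka} by $\lambda_r^{-3}$. We choose the positive vector
$(\lambda_r)$ outside finitely many hyperplanes, such that up to four frequencies
add up to zero only if those of each $B^{(r)}$ do so separately. Then every such
tuple involving different flows cancels in pairs. So the contributions
\eqref{eq:aka} add up, and they can be chosen to give $-G[S]$.
\end{proof}

\begin{lem}\label{lem:aka}
Let $K_G\in\KA$ be such that $I+K_G$ is invertible. Then there exist $b_n\in\calD$
such that $L_{b_n}$ is boundedly invertible and
$L_{b_n}^{-1}\to\iota R_{K_G}\iota^*$ in the norm of $L(\calX)$.
\end{lem}
\begin{proof}
Let $B$ be as in Lemma~\ref{lem:cell}. With a cell flow $W$ we associate the field
\[
[W]_n=\sum_k\div\Big(\frac{e^{\mathrm ink\cdot\xi}}{\mathrm in|k|^2}
(W_k\otimes k-k\otimes W_k)\Big)
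=\sum_k\big(W_k+n^{-1}W_k'\big)e^{\mathrm ink\cdot\xi}\in\calD,
\]
where $W_k'$ is a linear combination of first derivatives of $W_k$. Set
$\eps=n^{-1/4}$ and $b_n=n\eps[B]_n$.

For $g\in\calX$, let $w=R_{K_G}^*\iota^*g$. That is,
\begin{equation}\label{eq:adj}
\ip vw_V+\int_\Omega v\cdot G[Dw]=\ip vg_{L^2}\qquad\forall\,v\in V .
\end{equation}
So $w$ solves a Stokes system with right-hand side in $L^2$. Interior regularity
\cite[Sec.~IV.4]{Ga} gives $\|w\|_{H^2(\omega)}\le C_\omega\|g\|_{L^2}$ for
$\omega\Subset\Omega$. Let $S^n$ be a mollification of $Dw$ at scale $1/n$. Near
the supports of the $B_k$ we have
\begin{equation}\label{eq:moll}
\|S^n-Dw\|_{L^2}\le Cn^{-1}\|g\|_{L^2},\qquad
\|S^n\|_{H^i}\le Cn^{i-1}\|g\|_{L^2}\quad(i=1,2,3).
\end{equation}
We form \eqref{eq:rec} with $S=S^n(\xi)$, and set
\[
w_j=n^{-1}\eps^j[W_j]_n,\qquad\tilde w=w+w_1+w_2+w_3+w_4 .
\]
Below, $F_j$ is evaluated at $y=n\xi$, and $O(\eps)$ denotes a field of $L^2$ norm
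at most $C\eps\|g\|_{L^2}$. The product rule and \eqref{eq:moll} give
\begin{align*}
(Dw)b_n&=n\eps F_1+O(\eps),\\
(Dw_j)b_n&=n\eps^{j+1}F_{j+1}+O(\eps),\\
-\Delta w_j&=n\eps^j\,\mathbb PF_j+O(\eps)
=n\eps^j(F_j-\av F_j)+\nabla q_j+O(\eps),
\end{align*}
with $q_j\in C_c^\infty(\Omega)$. The last equality uses
$nq\,ke^{\mathrm ink\cdot\xi}=-\mathrm i\nabla(qe^{\mathrm ink\cdot\xi})
+\mathrm ie^{\mathrm ink\cdot\xi}\nabla q$
for the components removed by $\mathbb P$.

For $v\in V$, we have $\ip v{w_j}_V=-\int v\cdot\Delta w_j$ and
$\int v\cdot\nabla q_j=0$. The sum telescopes, and $n\eps^4=1$. With
\eqref{eq:adj} we obtain
\[
l_{b_n}(v,\tilde w)
=\ip vw_V+\int_\Omega v\cdot\big(-\av F_4-\eps F_5+O(\eps)\big)
=\ip{v}{g+E_ng}_{L^2},
\]
where $E_n\in L(\calX)$ and $\|E_n\|\le C\eps$. The linear maps
$T_n:g\mapsto\tilde w$ tend to $\iota R_{K_G}^*\iota^*$ in $L(\calX)$.

Now let $l_{b_n}(v,\cdot)=\ip f\cdot_{L^2}$ with $f\in\calX$. Testing with
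$\tilde w$ gives $(I+E_n^*)v=T_n^*f$. For large $n$, this proves uniqueness, and
existence follows from the Fredholm alternative. Hence
$L_{b_n}^{-1}=(I+E_n^*)^{-1}T_n^*\to\iota R_{K_G}\iota^*$.
\end{proof}

\begin{thm}[Limits of linearized Navier-Stokes operators]\label{thm:NS}
Let $\Omega$ and $V$ be as in Section~\ref{sec:ass}, and let $\mu,\rho>0$ be fixed.
For every compact $T\in L(\calX)$ there exist $b_n\in\calD$ such that $L_{b_n}$ is
boundedly invertible and $\|L_{b_n}^{-1}-T\|_{L(\calX)}\to0$.
\end{thm}
\begin{proof}
Consider the set of all $R\in L(V)$ for which $\iota R\iota^*$ lies in the norm
closure of the operators $L_b^{-1}$. Since $\iota$ is compact, $R_n\wto R$ implies
$\iota R_n\iota^*\to\iota R\iota^*$ in norm. So this set is closed under weak limits
of sequences. By Lemma~\ref{lem:aka} and Theorem~\ref{thm:main}(c), it equals
$L(V)$. As $\iota$ has dense range, the operators $\iota R\iota^*$ are dense in the
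compact operators.
\end{proof}

\begin{cor}[Prescribed eigenvalues]
Let $X\subset\calX$ be finite-dimensional, and let $A\in L(X)$ be invertible. There
exist $b_n\in\calD$ with the following property. In every open disc containing the
spectrum of $A$, the eigenvalues of $L_{b_n}$ converge to those of $A$, counted
with algebraic multiplicity. The associated spectral subspaces converge to those
of $A$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:NS} to the operator that equals $A^{-1}$ on $X$ and zero on
$X^\perp$. Under norm convergence, the spectrum is upper semicontinuous, and the
Riesz projectors of isolated eigenvalues converge \cite[Sec.~IV.3]{Ka}.
\end{proof}

\section{Conclusion}
On bounded Lipschitz domains with a no-slip wall, the energy inequality
characterizes the limits of Oseen operators. In this sense, the port-Hamiltonian
structure is a complete description of Oseen flows with unrestricted convection
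fields. For the full linearization around forced steady states, compactness is the
only restriction on the limits of the solution operators. In that case we do not
control eigenvalues that escape to infinity, so we make no claim on the time
evolution. This, and the size of the convection field needed for a given accuracy,
remain open.

\end{document}
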